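\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Exact Dimension Independent Generalization Error of Stochastic Gradient Descent beyond Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can learn a model with far more parameters than samples when the Hessian of the risk is dominated by a matrix with decaying spectrum. Chen, Liu and Tong proved a bound of this kind for approximately convex risks, using a ridge penalty. We find the exact worst-case generalization error of the last iterate without any penalty. It has a closed form for every positive definite Hessian bound and noise covariance bound, every level of negative curvature and every dimension. The exact formula known so far is the convex, isotropic case. When the curvature bounds hold only in a convex region, we prove a bound that is sharp up to universal constants. For Hessian eigenvalues $i^{-(1+c)}$, a dense true parameter and global curvature bounds, the sample size for error $\epsilon$ falls from $\epsilon^{-3-2/c}$ to $\epsilon^{-2-1/c}$, and the permitted non-convexity rises from $\epsilon^{3+2/c}$ to $\epsilon^{1+1/c}$. The first order is optimal among all estimators and the second is optimal for SGD. The formula also gives dimension independent rates when the total gradient variance grows with the dimension.
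\end{abstract}

\section{Introduction}

Overparameterized models often predict well after one pass of a simple online method. For least squares, this is explained by sharp bias and variance formulas in terms of the data spectrum. For a nonlinear model the Hessian changes along the trajectory and may be indefinite, so the iteration cannot be diagonalized. We show that the worst-case error nevertheless obeys an exact spectral formula.

Let $F(w)=\E_\zeta f(w,\zeta)$ be a population risk on $\reals^p$ with minimizer $w^*$. The generalization error of $w$ is $G(w)=F(w)-F(w^*)$. Given i.i.d.\ samples $\zeta_0,\ldots,\zeta_{N-1}$, stepsizes $\eta_n>0$ and a ridge parameter $\lambda\ge0$, SGD computes
\begin{equation}\label{eq:sgd}
w_{n+1}=w_n-\eta_n\big(\nabla f(w_n,\zeta_n)+\lambda w_n\big).
\end{equation}
Let $A\neq0$ be a positive semidefinite (PSD) matrix with eigenvalues $L=\lambda_1\ge\cdots\ge\lambda_p$ and orthonormal eigenvectors $v_i$. Write
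\[
\|x\|_A^2=x^TAx,\qquad \|x\|_{A,\mu}^2=\sum_i(\lambda_i\wedge\mu)\langle v_i,x\rangle^2 .
\]

Our starting point is the main result of Chen, Liu and Tong \cite[Theorem 2.4]{CLT}. They assume that, in a neighborhood $\calD$ of $w^*$, the Hessian satisfies $-\delta A\preceq\nabla^2F\preceq A$ and the gradient variance is at most $r^2+c_rr^2\min\{G(w),\|w\|^2\}$. They take a constant stepsize with
\begin{equation}\label{eq:oldcond}
4\delta L\le\lambda\le1,\qquad
\eta\le\min\Big\{1,\frac{\lambda}{12L^2+6\lambda^2+6c_rr^2},\frac1{12L},\frac{\lambda}{6c_rLr^2}\Big\}.
\end{equation}
The expectation of $G(w_N)$, restricted to trajectories that stay in $\calD$, is then bounded by
\begin{equation}\label{eq:old}
4\|w^*\|_{A,\lambda}^2+\frac{C_1}{\lambda}(\eta+\delta)+\ee^{-\lambda\eta N/4}\big(G(w_0)+4NL\|w_0\|^2\big),
\end{equation}
where $C_1=60L(r^2+\|w^*\|_A^2)+10\|w^*\|_A^2$. This bound can be independent of $p$ even when $\|w^*\|$ is not. It leaves open whether the penalty is needed, and what noise and non-convexity really cost.

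\subsection{Main results and paper organization}

Section \ref{sec:main} contains the main results. Suppose that $-\rho I\preceq\nabla^2F\preceq A$ on $\reals^p$ and that the gradient noise has covariance at most $S$, where $A,S\succ0$. For $\lambda=0$, $w_0\ne w^*$ and any stepsizes up to $3/(2L)$, Theorems \ref{thm:upper} and \ref{thm:exact} give
\begin{equation}\label{eq:exact}
\sup\E G(w_N)=\frac12\|w_0-w^*\|_{M_0}^2+\frac12\sum_{n=0}^{N-1}\eta_n^2\tr(SM_{n+1}),
\end{equation}
where the supremum is over all such losses and
\[
M_n=A(I+s_nA)^{-1},\qquad s_n=\frac1\rho\Big(1-\prod_{k=n}^{N-1}(1+\rho\eta_k)^{-2}\Big).
\]
Under local assumptions on a convex region $\calD$, Theorem \ref{thm:local} replaces \eqref{eq:old} by a universal multiple of
\[
\|w^*\|_{A,\mu}^2+\eta r^2\log(\ee+L/\mu)+\mu\,\ee^{-\lambda\eta N/3}\|w_0\|^2,\qquad \mu=\max\{\lambda,1/(\eta N)\}.
\]
The term $\delta/\lambda$ disappears, the factor $1/\lambda$ becomes a logarithm, the stepsize need not be $O(\lambda)$, and $\lambda=0$ is allowed. Proposition \ref{prop:sharp} gives matching lower bounds.

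Section \ref{sec:low} derives the optimal sample size and the optimal tolerance to non-convexity under low effective dimension. Section \ref{sec:models} treats statistical models, including one whose gradient variance grows with $p$. Proofs are in the appendices.

\subsection{Related works}

For convex risks, last-iterate bounds with a logarithmic loss are proved in \cite{SZ,LZ,ASSK,GCKP}. These already improve the variance term of \eqref{eq:old} when the penalized risk is globally convex and the variance is uniformly bounded. The closest result to ours is that of Grimmer and Shen \cite{GS}. For convex $L$-smooth risks, variance $r^2$ and stepsizes up to $3/(2L)$, they prove the bound
\begin{equation}\label{eq:GS}
\frac{\|w_0-w^*\|^2}{2(1/L+2T_0)}+\frac{r^2}2\sum_{n=0}^{N-1}\frac{\eta_n^2}{1/L+2T_{n+1}},\qquad T_n:=\sum_{k=n}^{N-1}\eta_k,
\end{equation}
and attain it when $p\ge N+1$. Condat and Richt\'arik \cite{CR} solve the corresponding problem for proximal SGD. Worst cases in fixed dimension are studied in \cite{fixed} for smooth convex risks and in \cite{BCCP} for nonsmooth ones. Formula \eqref{eq:GS} is the case $A=LI$, $\rho=0$ of Theorem \ref{thm:exact}. We go further in three respects.
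\begin{enumerate}[1)]
\item Non-convexity: We obtain the exact gap to the global minimum for every $\rho\ge0$. The weakly convex analyses in \cite{DD,RGP} concern stationarity. Richards and Rabbat \cite{RR} bound the excess risk of a random iterate of full-batch gradient descent, with a term $\rho\|w_0-w^*\|^2$ that grows with $p$ for dense $w^*$.
\item Anisotropy: Formula \eqref{eq:exact} is exact for each $A$, $S$ and $w^*$, and $A$ and $S$ need not commute. It remains informative when $\|w^*\|$ and $\tr S$ diverge with $p$. Sharp spectral bounds were known for least squares \cite{ZWBGK,WZBGK}.
\item Locality: A smooth convex function on a region need not extend to $\reals^p$ with the same constants \cite{Drori}. Theorem \ref{thm:local} therefore has a separate proof, which uses no point outside $\calD$.
\end{enumerate}

Several tools come from earlier work. The Moreau envelope with a fixed parameter is the potential in \cite{DD}. For convex risks, the envelope with parameter $2T_n$ appears in \cite{GS} and is the potential in \cite{CR}. Our Lemma \ref{lem:step} extends the smooth case of \cite[Lemma 3.2]{CR} to negative curvature and combines the same three interpolation inequalities. The functions in Lemma \ref{lem:profile} generalize the Huber example of \cite{DT}. The local proof adapts the one-step estimate of \cite{Lan} and the suffix averaging argument of \cite{SZ} to a stopped process.

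\section{An Exact Generalization Bound}\label{sec:main}

\subsection{Preliminaries: spectral norms and classes of risks}

Throughout, $w_0$ is deterministic and $\nabla f(w,\zeta)$ is unbiased for $\nabla F(w)$. The noise $\xi_n=\nabla f(w_n,\zeta_n)-\nabla F(w_n)$ is assumed square integrable. We say that a loss has \emph{covariance at most $S$} if $\operatorname{Cov}(\nabla f(w,\zeta))\preceq S$ for every $w$. It has \emph{variance at most $r^2$} if the trace of this covariance is at most $r^2$ for every $w$.

For $s\ge0$ put $A_{[s]}=A(I+sA)^{-1}$. Let $A\wedge\mu$ be the matrix of the quadratic form $\|\cdot\|^2_{A,\mu}$. Then $\frac12(A\wedge\mu)\preceq A_{[1/\mu]}\preceq A\wedge\mu$.

\begin{defn}
For a PSD matrix $B$, the class $\calC(A,B)$ consists of the $C^2$ functions $F$ that have a global minimum at $w^*$ and satisfy $-B\preceq\nabla^2F\preceq A$ on $\reals^p$.
\end{defn}

The class of \cite{CLT} with $\calD=\reals^p$ is $\calC(A,\delta A)$. It is contained in $\calC(A,\rho I)$ for $\rho=\delta L$. The local version is the following.

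\begin{aspt}\label{aspt:local}
The set $\calD$ is a convex neighborhood of $w^*$ that contains $w_0$, and $F$ is $C^2$ on $\calD$. For some $\delta\in[0,1/2]$ and all $w\in\calD$,
\[
G(w)\ge0,\qquad -\delta A\preceq\nabla^2F(w)\preceq A,\qquad \E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\le r^2(1+c_rG(w)).
\]
\end{aspt}

Convexity of $\calD$ is not stated in \cite{CLT}, but the proofs there apply the Hessian bounds along segments, and it holds in all of the statistical models considered there. Let $\tau=\min\{n:w_n\notin\calD\}$. We work on $\{\tau>N\}$ in place of $\{\tau\ge N\}$, because nothing is assumed about $G(w_N)$ when $\tau=N$.

\subsection{Generalization error under global curvature bounds}

Given $\rho,\lambda\ge0$, put $\nu=\rho-\lambda$ and, for $0\le n\le N$,
\begin{equation}\label{eq:s}
s_n=\frac1\nu\Big(1-\prod_{k=n}^{N-1}(1+\nu\eta_k)^{-2}\Big),\qquad M_n=(A+\lambda I)_{[s_n]}.
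\end{equation}
When $\nu=0$ we use the limit $s_n=2T_n$.

\begin{thm}\label{thm:upper}
Let $F\in\calC(A,\rho I)$. Suppose that all stepsizes satisfy $\eta_n(L+\lambda)\le3/2$ if $\lambda\le\rho$, and $\eta_n(L+\lambda)\le1$ if $\lambda>\rho$. Then
\[
\E G(w_N)\le\frac12\min_u\Big\{\|u-w^*\|_A^2+\lambda\|u\|^2+\frac{\|u-w_0\|^2}{s_0}\Big\}+\frac12\sum_{n=0}^{N-1}\eta_n^2\,\E\|\xi_n\|_{M_{n+1}}^2 .
\]
The first term equals $\frac12\|w_0-w^*\|^2_{M_0}$ if $\lambda=0$. It is at most $\frac12\|w^*\|^2_{A,\lambda+1/s_0}$ if $w_0=0$.
\end{thm}

No relation between $\lambda$ and $\rho$ is required, so the function on which SGD runs may be non-convex. Without the penalty, the bound cannot be lowered at all.

\begin{thm}\label{thm:exact}
Let $p,N\ge1$, $A\succ0$, $\rho\ge0$, $w_0\ne w^*$, $\lambda=0$ and $0<\eta_n\le3/(2L)$.
\begin{enumerate}[1)]
\item Let $S\succ0$. Over all losses with $F\in\calC(A,\rho I)$ and covariance at most $S$, the supremum of $\E G(w_N)$ is given by \eqref{eq:exact}.
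\item Let $r>0$. Over all losses with $F\in\calC(A,\rho I)$ and variance at most $r^2$, the supremum is
\[
U=\frac12\|w_0-w^*\|_{M_0}^2+\frac{r^2}{2}\sum_{n=0}^{N-1}\frac{\eta_n^2}{1/L+s_{n+1}}.
\]
\item If $\rho=\delta L$ with $\delta\le1/2$, and $F$ is restricted to $\calC(A,\delta A)$, the supremum in 2) lies in $[U/26,U]$.
\end{enumerate}
\end{thm}

The example of \cite{GS} uses a new direction of curvature $L$ at each step, and a decaying spectrum has too few such directions. We use a new \emph{length scale} for each step and each noise direction.

\subsection{Generalization bound under local curvature bounds}

\begin{thm}\label{thm:local}
Let Assumption \ref{aspt:local} hold, and let $\eta_n\equiv\eta$ and $\lambda\ge0$. Put $\mu=\max\{\lambda,1/(\eta N)\}$ and $\Lambda=\log(\ee+L/\mu)$. If
\[
2\delta L\le\mu,\qquad \eta(L+\lambda)\le\tfrac13,\qquad \eta c_rr^2\Lambda\le\tfrac1{16},
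\]
then, for a universal constant $C$,
\begin{equation}\label{eq:local}
\E[G(w_N)1_{\tau>N}]\le C\Big(\|w^*\|^2_{A,\mu}+\eta r^2\Lambda+\mu\,\ee^{-\lambda\eta N/3}\|w_0\|^2\Big).
\end{equation}
\end{thm}

In the range $1/(\eta N)\le\lambda\le L/7$, the conditions \eqref{eq:oldcond} imply those of Theorem \ref{thm:local}, and each term of \eqref{eq:local} is at most a universal multiple of the corresponding term of \eqref{eq:old}. Outside this range, \eqref{eq:old} is at least a constant multiple of $G(w_0)$ or of $\|w^*\|_A^2$. The next result shows that the first two terms of \eqref{eq:local} have the right order, and that the truncation level $\mu$ cannot go below the order of $\delta L$.

\begin{prop}\label{prop:sharp}
Let $A\succ0$ and $w_0=0\ne w^*$.
\begin{enumerate}[1)]
\item Let $r>0$, $\eta_n\equiv\eta$, $\eta(L+\lambda)\le1/3$ and $\lambda\eta N\ge1$. Over losses with $F\in\calC(A,0)$ and variance at most $r^2$,
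\[
\sup\E G(w_N)\ge\tfrac18\|w^*\|^2_{A,\lambda}+\tfrac1{48}\eta r^2\log(1+2L/\lambda).
\]
\item Let $0<\delta\le1/2$. There is a noiseless loss with $F\in\calC(A,\delta A)$ for which
\[
G(w_n)\ge\tfrac1{50}\|w^*\|^2_{A,\delta L}\quad\text{for all }n,
\]
whenever each $w_n$ lies in the span of the earlier gradients. This includes \eqref{eq:sgd} with any stepsizes and any $\lambda$, also with momentum or averaging.
\end{enumerate}
\end{prop}

\subsection{Statistical interpretation: bias and variance}

Let $\lambda=0$. The bias in \eqref{eq:exact} is the optimal value of a ridge regression with design covariance $A$ and penalty $1/s_0$. Since $\prod_{k\ge n}(1+\rho\eta_k)^2\ge1+2\rho T_n$, and since $\mu\mapsto\lambda_i\mu/(\lambda_i+\mu)$ is increasing and subadditive,
\begin{equation}\label{eq:subadd}
\frac1{s_n}\le\rho+\frac1{2T_n}\quad(n<N),\qquad M_n\preceq A_{[2T_n]}+A\wedge\rho\quad(n\le N).
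\end{equation}
So early stopping and negative curvature each act as a ridge penalty, with weights $1/(2T_0)$ and $\rho$. Nearby trajectories may separate exponentially fast, but the error contains no exponentially growing factor.

The variance treats each perturbation $\eta_n\xi_n$ as an initial error for the remaining steps. If $a>0$ and $a\eta_n\le1$ for all $n$, then $1/a+2T_n\le3(1/a+2T_{n+1})$, and hence
\begin{equation}\label{eq:integral}
\sum_{n=0}^{N-1}\frac{\eta_n}{1/a+2T_{n+1}}\le3\int_0^{T_0}\frac{dt}{1/a+2t}=\frac32\log(1+2aT_0).
\end{equation}
For a constant stepsize $\eta\le1/L$ and variance at most $r^2$, this gives
\[
\E G(w_N)\le\frac12\|w_0-w^*\|^2_{A,\,\rho+1/(2\eta N)}+\frac{\eta r^2}{4}\Big(3\log(1+2L\eta N)+2\rho\eta N\Big).
\]

\section{Low Effective Dimension}\label{sec:low}

We now take the dense setting of \cite{CLT}: $w_0=0$ and $|\langle v_i,w^*\rangle|\le1$ for all $i$, so that $\|w^*\|^2$ can be as large as $p$. Let $A\succ0$. For a target $0<\epsilon<\tr A$, define $\mu_\epsilon$ by
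\[
\sum_i\lambda_i\wedge\mu_\epsilon=\epsilon .
\]
This number determines both the sample size and the permitted non-convexity.

\begin{prop}\label{prop:low}
Write $\mu=\mu_\epsilon$ and $\Lambda=\log(\ee+L/\mu)$.
\begin{enumerate}[1)]
\item Let Assumption \ref{aspt:local} hold with $\calD=\reals^p$. Suppose that $\delta L\le\mu$ and
\[
N\ge\frac1\mu\max\Big\{\frac{(2+c_r\tr A)r^2}{\epsilon},\ 2L,\ 8c_rr^2\Lambda\Big\}.
\]
Then SGD with $\lambda=0$ and $\eta_n=\frac{2(N-n)}{\mu N(N+1)}$ satisfies $\E G(w_N)\le3\epsilon$.
\item If $N\le r^2/(\epsilon\mu)$, then every estimator has expected error at least $\epsilon/13$ for some admissible $w^*$ and some loss with $F\in\calC(A,0)$ and variance at most $r^2$.
\item If $\mu\le\delta L\le L/2$, then for some admissible $w^*$ and some noiseless loss with $F\in\calC(A,\delta A)$, SGD has error at least $\epsilon/50$ for all $N$, all $\lambda$ and all stepsizes.
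\end{enumerate}
\end{prop}

The linearly decaying schedule is due to \cite{ZG} and was analyzed for convex SGD in \cite{LZ}. When $\delta=c_r=0$, the order of $N$ in 1) also follows from those convex bounds by truncating the comparison point. For a general convex $\calD$, Theorem \ref{thm:local} with $\lambda=0$ and $\eta=1/(\mu_\epsilon N)$ gives the same orders for the stopped error, with one more factor $\Lambda$ in $N$.

The table compares the orders as $\epsilon\to0$, uniformly in $p$, with those in \cite[Proposition 3.4]{CLT}. Polynomial decay is parameterized as in the proof of that proposition.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{sample size $N$}&\multicolumn{2}{c}{non-convexity $\delta$}\\
spectrum&\cite{CLT}&here&\cite{CLT}&here\\\hline
$\lambda_i=\ee^{-ci}$&$\epsilon^{-3}|\log\epsilon|^3$&$\epsilon^{-2}|\log\epsilon|$&$\epsilon^3/|\log\epsilon|^2$&$\epsilon/|\log\epsilon|$\\
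$\lambda_i=i^{-(1+c)}$&$\epsilon^{-3-2/c}|\log\epsilon|$&$\epsilon^{-2-1/c}$&$\epsilon^{3+2/c}$&$\epsilon^{1+1/c}$
\end{tabular}
\end{center}

\section{Overparameterization in Statistical Models}\label{sec:models}

The curvature and variance conditions are checked in \cite{CLT} for linear and logistic regression on $\reals^p$, and for Tukey's biweight loss and two-layer networks on ellipsoids. Theorem \ref{thm:local} applies in each case. All of these applications need a feature covariance of bounded trace.

Formula \eqref{eq:exact} points to a weaker requirement. Its variance term lies between $\frac12\eta_{N-1}^2\tr(SA)$ and $\frac12\tr(SA)\sum_n\eta_n^2$. For a fixed schedule, it is therefore bounded uniformly in $p$ if and only if $\tr(SA)$ is, whatever the size of $\tr S$.

\begin{prop}\label{prop:logit}
Let $f(w,(x,y))=\log(1+\exp(-yx^Tw))$ with $y\in\{-1,1\}$, and suppose that $F$ has a minimizer $w^*$. Let $A=\E xx^T$. For $w_0=0$, $\lambda=0$ and a constant stepsize $\eta\le1/L$,
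\[
\E G(w_N)\le\frac12\|w^*\|^2_{A,1/(2\eta N)}+\frac{3\eta}{4}\sum_i\lambda_i\log(1+2\eta N\lambda_i).
\]
If $\|w^*\|\le1$ and $\lambda_i=i^{-\alpha}$ with $1/2<\alpha<1$, the choice $\eta=N^{-1/(1+\alpha)}$ gives $\E G(w_N)\le C_\alpha N^{-\alpha/(1+\alpha)}$ for every $p$.
\end{prop}

In this example the variance bound $r^2=\tr A$ has order $p^{1-\alpha}$, so neither \eqref{eq:old} nor \eqref{eq:GS} gives a dimension independent rate.

\section{Conclusions and Future Works}

The worst-case generalization error of ridgeless SGD is an explicit function of the Hessian bound, the noise covariance and the negative curvature. A ridge penalty is not needed for optimal dimension independent rates, even for dense parameters and approximately convex risks.

Three questions remain. First, with a penalty, on a proper subregion, or under the finer lower bound $-\delta A$, our results are sharp only up to constants. Second, the extremal losses have rare large gradients and may be non-convex for individual samples, as the assumptions allow. Bounded noise may give a smaller worst case in low dimension. Third, Theorem \ref{thm:local} concerns trajectories that remain in $\calD$, and we have not addressed the probability of escape.

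\appendix

\section{Proofs of the Results in Section \ref{sec:main}}

Let $\mathcal F_n=\sigma(\zeta_0,\ldots,\zeta_{n-1})$ and $\E_n=\E[\,\cdot\mid\mathcal F_n]$. Put
\[
H(w)=G(w)+\tfrac\lambda2\|w\|^2,\qquad \bar A=A+\lambda I,\qquad \bar L=L+\lambda,
\]
so that $w_{n+1}=w_n-\eta_n(\nabla H(w_n)+\xi_n)$.

\subsection{Preliminaries}

In the first two lemmas $F\in\calC(A,\rho I)$, so $H\ge0$ and $-\nu I\preceq\nabla^2H\preceq\bar A$. Set $H_0=H$. For $s>0$ with $\nu s<1$, define the Moreau envelope
\[
H_s(y)=\min_v\Big\{H(v)+\frac1{2s}\|v-y\|^2\Big\}.
\]
The minimizer $v$ is unique by strong convexity. With $g=\nabla H(v)$ it satisfies
\begin{equation}\label{eq:prox}
y=v+sg,\qquad H_s(y)=H(v)+\tfrac s2\|g\|^2 .
\end{equation}
For $s=0$ these identities hold with $v=y$.

\begin{lem}\label{lem:curv}
For all $x$, we have $H_s(y+x)\le H_s(y)+\langle g,x\rangle+\frac12\|x\|^2_{\bar A_{[s]}}$.
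\end{lem}

\begin{proof}
For $s=0$ this is Taylor's formula. For $s>0$ let $x_1=(I+s\bar A)^{-1}x$ and $x_2=x-x_1=s\bar Ax_1$. Testing the minimum at $v+x_1$ gives
\[
H_s(y+x)\le H(v+x_1)+\frac{\|sg+x_2\|^2}{2s}\le H_s(y)+\langle g,x\rangle+\frac12\|x_1\|^2_{\bar A}+\frac{\|x_2\|^2}{2s}.
\]
The last two terms add up to $\frac12x_1^T\bar A(I+s\bar A)x_1=\frac12\|x\|^2_{\bar A_{[s]}}$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\eta>0$, $s\ge0$, $\nu s<1$ and $\theta=1+\nu\eta>0$. Suppose that $\bar L\eta\le1+\theta/(1+\theta)$. Then $s'=(s+\eta+\theta\eta)/\theta^2$ satisfies $\nu s'<1$, and
\[
H_s(w-\eta\nabla H(w))\le H_{s'}(w)\quad\text{for all }w.
\]
\end{lem}

\begin{proof}
Put $t=s+\eta$, $m=t+\theta\eta=\theta^2s'$, $q=1-\nu s>0$ and $\beta=\theta\eta/m\in(0,1)$. Direct substitution gives
\begin{equation}\label{eq:ids}
\theta-\nu t=q,\qquad \theta^2-\nu m=q,\qquad t-q\eta=\theta s .
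\end{equation}
In particular $1/s'-\nu=q/m>0$. Take $v$ and $g$ from \eqref{eq:prox} for $y=w-\eta\nabla H(w)$, and define
\[
\Psi(x)=H(v+x)-H(v)-\langle g,x\rangle+\tfrac\nu2\|x\|^2,\qquad d=w-v,\qquad e=\nabla\Psi(d).
\]
Since $d=sg+\eta\nabla H(w)$ and $\nabla H(w)=g+e-\nu d$, we have
\begin{equation}\label{eq:d}
\theta d=tg+\eta e,\qquad \theta(g-\nu d)=qg-\nu\eta e .
\end{equation}

The function $\Psi$ is convex and $K$-smooth with $K=\bar L+\nu>0$, and both $\Psi$ and $\nabla\Psi$ vanish at $0$. Every convex $K$-smooth function satisfies \cite[Theorem 2.1.5]{Nes}
\[
\Psi(x)\ge\Psi(x')+\langle\nabla\Psi(x'),x-x'\rangle+\frac{\|\nabla\Psi(x)-\nabla\Psi(x')\|^2}{2K}.
\]
Fix $z$ and let $a=\nabla\Psi(d+z)$. The pairs $(d+z,0)$, $(d+z,d)$ and $(d,0)$ yield
\[
\Psi(d+z)\ge\frac{\|a\|^2}{2K},\qquad \Psi(d+z)\ge\frac{\|e\|^2}{2K}+\langle e,z\rangle+\frac{\|a-e\|^2}{2K}.
\]
Average these with weights $1-\beta$ and $\beta$, and use $(1-\beta)\|a\|^2+\beta\|a-e\|^2\ge\beta(1-\beta)\|e\|^2$. This gives $\Psi(d+z)\ge\beta\langle e,z\rangle+\frac{\beta(2-\beta)}{2K}\|e\|^2$. Consequently,
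\begin{align}
H(w+z)+\frac{\|z\|^2}{2s'}\ge{}&H(v)+\frac{\beta(2-\beta)}{2K}\|e\|^2+\Big[\langle g,d\rangle-\frac\nu2\|d\|^2\Big]\notag\\
&+\Big[\langle\beta e+g-\nu d,z\rangle+\frac q{2m}\|z\|^2\Big].\label{eq:brackets}
\end{align}
By \eqref{eq:ids} and \eqref{eq:d}, the first bracket equals
\[
\frac1{2\theta^2}\Big(t(\theta+q)\|g\|^2+2q\eta\langle g,e\rangle-\nu\eta^2\|e\|^2\Big).
\]
The same identities give $\beta e+g-\nu d=\frac q\theta(g+\frac\eta me)$. Hence the second bracket is at least $-\frac{qm}{2\theta^2}\|g+\frac\eta me\|^2$. In the sum of these two expressions the cross terms cancel, and by \eqref{eq:ids} the sum equals $\frac s2\|g\|^2-\frac{\eta^2}{2m}\|e\|^2$. Minimizing \eqref{eq:brackets} over $z$, we find
\[
H_{s'}(w)\ge H_s(y)+\frac{\eta}{2mK}\big(\theta(2-\beta)-K\eta\big)\|e\|^2 .
\]
Finally, $\theta(2-\beta)-K\eta=1+\theta(1-\beta)-\bar L\eta$. This is nonnegative, because $t\ge\eta$ implies $1-\beta\ge1/(1+\theta)$.
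\end{proof}

The next two lemmas build the lower bounds, and assume $A\succ0$. Call $\phi:\reals^p\to[0,\infty)$ a \emph{$B$-profile} if it is even, equals a quadratic form near $0$, and both $\phi+\frac12\|\cdot\|_B^2$ and $\frac12\|\cdot\|_A^2-\phi$ are convex. A profile has a Lipschitz gradient.

\begin{lem}\label{lem:profile}
Let $x\ne0$, $\rho\ge0$, $s\ge0$ and $\rho s<1$. Put $g=A_{[s]}x$ and $u=A^{-1}g$, so that $x=u+sg$.
\begin{enumerate}[1)]
\item There is a $\rho I$-profile $\phi$ such that, for $0\le t\le s$,
\[
\nabla\phi(u+tg)=(1-\rho t)g,\qquad \phi(u+tg)=\tfrac12\|u\|_A^2+\big(t-\tfrac\rho2t^2\big)\|g\|^2 .
\]
If $\rho=\delta L$ and $x$ is a multiple of $v_1$, then $\phi$ is also a $\delta A$-profile.
\item Let $s=s_n$ be given by \eqref{eq:s} with $\lambda=0$. Gradient descent on $\phi$ from $x$, with steps $\eta_n,\ldots,\eta_{N-1}$, visits distinct points and ends with value $\frac12\|x\|^2_{M_n}$.
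\end{enumerate}
\end{lem}

\begin{proof}
Claim 1). Let $\ell=(A+\rho I)g/\|g\|_{A+\rho I}$. Then $\langle\ell,g\rangle\ell=(A+\rho I)g$, and $\ell\ell^T\preceq A+\rho I$ by the Cauchy--Schwarz inequality. Put $a=\langle\ell,u\rangle>0$ and $b=\langle\ell,x\rangle\ge a$. Let $\psi$ be the even $C^1$ function that vanishes on $[0,a]$, has second derivative $1$ on $(a,b)$, and is affine on $[b,\infty)$. Define
\[
\phi(z)=\tfrac12\|z\|_A^2-\psi(\langle\ell,z\rangle).
\]
The Hessian on each piece is $A$ or $A-\ell\ell^T\succeq-\rho I$. If $x$ is a multiple of $v_1$ and $\rho=\delta L$, then $A-\ell\ell^T=A-(1+\delta)Lv_1v_1^T\succeq-\delta A$. On the segment,
\[
\nabla\phi(u+tg)=g+tAg-t\langle\ell,g\rangle\ell=(1-\rho t)g,
\]
and integration in $t$ gives the stated values.

It remains to show $\phi\ge0$. This is clear on $\{|\langle\ell,z\rangle|\le a\}$. On $\{\langle\ell,z\rangle\ge b\}$, the function $\phi$ agrees with a quadratic of Hessian $A$. The minimum of that quadratic over $\reals^p$ is
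\[
\phi(x)-\tfrac12\|\nabla\phi(x)\|^2_{A^{-1}}\ge\tfrac12\|u\|_A^2-\tfrac12(1-\rho s)^2\|u\|_A^2\ge0 .
\]
In the slab $\{a\le\langle\ell,z\rangle\le b\}$, the second derivative of $\phi$ along $g$ is $-\rho\|g\|^2\le0$. Each point of the slab lies on a segment parallel to $g$ that joins the two faces, so $\phi\ge0$ there by concavity. Evenness covers the remaining points.

Claim 2). The iterates are $u+t_kg$, with $t_n=s$ and $t_{k+1}=t_k-\eta_k(1-\rho t_k)$, as long as $t_k\in[0,s]$. We have $1-\rho t_{k+1}=(1+\rho\eta_k)(1-\rho t_k)>0$, so $t_k$ is strictly decreasing. If $\rho=0$, then $t_N=s/2$. If $\rho>0$, then \eqref{eq:s} gives $1-\rho t_N=\sqrt{1-\rho s}$. In both cases $t_N\ge0$ and $t_N-\frac\rho2t_N^2=s/2$. The final value is thus $\frac12g^T(A^{-1}+sI)g=\frac12\|x\|^2_{M_n}$.
\end{proof}

\begin{lem}\label{lem:glue}
Let $S\succ0$, $\lambda\ge0$, and let $e_1,\ldots,e_k$ be orthonormal. Let $\phi_0$ and $\phi_{n,j}$, for $0\le n<N$ and $1\le j\le k$, be $B$-profiles. Define
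\[
x_0=w_0-w^*,\qquad x_{n+1}=x_n-\eta_n\big(\nabla\phi_0(x_n)+\lambda(x_n+w^*)\big).
\]
Let $y_{n,j}$ be the last point of gradient descent on $\phi_{n,j}+\frac\lambda2\|\cdot\|^2$, started from $S^{1/2}e_j$ with steps $\eta_{n+1},\ldots,\eta_{N-1}$. Suppose that $x_0,\ldots,x_{N-1}$ are distinct and that every $y_{n,j}$ is nonzero. Then, over losses with $F\in\calC(A,B)$, covariance at most $S$ and variance at most $k\|S\|$,
\[
\sup\E G(w_N)\ge\phi_0(x_N)+\sum_{n,j}\eta_n^2\,\phi_{n,j}(y_{n,j}).
\]
\end{lem}

\begin{proof}
\textbf{Step 1:} we smooth the profiles. Replace each $\phi$ by $(1-\varepsilon)\phi+\frac\varepsilon4\|\cdot\|_A^2$. Convolve the result with an even smooth probability kernel of radius $\varepsilon'$, and subtract the value at $0$. This second operation changes nothing near $0$, and changes the function by $O(\varepsilon'^2)$ uniformly. It therefore preserves nonnegativity when $\varepsilon'$ is small enough. The new profiles are smooth and satisfy
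\begin{equation}\label{eq:slack}
-B+\tfrac\varepsilon2A\preceq\nabla^2\phi\preceq A-\tfrac\varepsilon2A .
\end{equation}
As $\varepsilon,\varepsilon'\to0$, values and gradients converge locally uniformly. So the finitely many trajectories in the statement converge, and the two hypotheses persist. We may thus assume that the profiles are smooth and satisfy \eqref{eq:slack}.

\textbf{Step 2:} we construct the risk. Number the pairs $(n,j)$ by $i=1,\ldots,m$. For a large $R$, put $c_0=1$, and put $c_i=\eta_nR^i$ when $i$ labels $(n,j)$. Fix a smooth partition of unity $\chi_0,\ldots,\chi_m$ on $\reals$ such that $\chi_i=1$ on $[i-\frac13,i+\frac13]$, $\chi_0=1$ on $(-\infty,0]$ and $\chi_m=1$ on $[m,\infty)$. With $x=w-w^*$, set
\[
F(w)=\sum_{i=0}^m\chi_i\Big(\frac{\log\|x\|}{\log R}\Big)\,c_i^2\,\phi_i(x/c_i).
\]
This function is smooth and nonnegative, and it vanishes at $w^*$. Each $c_i^2\phi_i(x/c_i)$ is $O(\|x\|^2)$ and has gradient $O(\|x\|)$, uniformly in $R$. The first and second derivatives of the cutoffs are $O(\|x\|^{-1}/\log R)$ and $O(\|x\|^{-2}/\log R)$. Hence $\nabla^2F$ is uniformly within $O(1/\log R)$ of a convex combination of Hessians of the profiles. By \eqref{eq:slack}, $F\in\calC(A,B)$ for large $R$.

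\textbf{Step 3:} we construct the data. Let $\chi$ be smooth with $-1\le\chi'\le0$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. The map $\Theta(z)=\chi(\log\|z\|)z$ has the symmetric Jacobian $\chi I+\chi'zz^T/\|z\|^2$. This Jacobian has norm at most $1$ and equals $I$ near $0$. Translate $\chi$, independently of $R$, so that the maps $x\mapsto\Theta(S^{1/2}(x-x_n))$, $0\le n<N$, have disjoint compact supports.

A sample is a tuple $\zeta=(\zeta^0,\ldots,\zeta^{N-1})$ of independent vectors. For each $j$, with $i$ the label of $(n,j)$, the vector $\zeta^n$ takes each of the values $\pm R^ie_j$ with probability $R^{-2i}/2$. Otherwise it is zero. Define
\[
f(w,\zeta)=F(w)+\sum_{n=0}^{N-1}\big\langle\zeta^n,\Theta(S^{1/2}(x-x_n))\big\rangle .
\]
Each $\zeta^n$ is centered, and its covariance is an orthogonal projection of rank $k$. At any point the gradient noise is $S^{1/2}J\zeta^n$ for a single $n$ and a deterministic matrix with $\|J\|\le1$. So $\E f=F$, the covariance is at most $S$, and the variance is at most $k\|S\|$. At $x=x_n$ the noise is $S^{1/2}\zeta^n$.

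\textbf{Step 4:} we let $R\to\infty$. Until the first nonzero noise, $w_n-w^*=x_n$. With probability $1-o(1)$ no noise occurs, and then $G(w_N)=\phi_0(x_N)$.

Let $i$ label $(n,j)$. With probability $(1-o(1))R^{-2i}$, the first nonzero noise occurs at step $n$ and has direction $j$. In that case $(w_{n+1}-w^*)/c_i\to\pm S^{1/2}e_j$. The trajectory that defines $y_{n,j}$ avoids $0$, since $0$ is a fixed point and $y_{n,j}\ne0$. By induction over the remaining steps, for large $R$ the iterates stay in the shell where $\chi_i=1$ and the noise vanishes. After division by $c_i$ they converge to that trajectory or to its negative; the shift $\lambda w^*/c_i$ tends to zero. Hence $G(w_N)=\eta_n^2R^{2i}(\phi_{n,j}(y_{n,j})+o(1))$. Adding the contributions of these disjoint events proves the lemma.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
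Let $\theta_n=1+\nu\eta_n$. If $\lambda\le\rho$, then $\theta_n\ge1$. If $\lambda>\rho$, then $\theta_n\ge1-\lambda\eta_n>0$. In both cases $\bar L\eta_n\le1+\theta_n/(1+\theta_n)$. From \eqref{eq:s} we have $s_N=0$, $s_n\ge0$, $\nu s_n<1$ and
\[
s_n=(s_{n+1}+\eta_n+\theta_n\eta_n)/\theta_n^2 .
\]
Apply Lemma \ref{lem:curv} with $y=w_n-\eta_n\nabla H(w_n)$ and $x=-\eta_n\xi_n$. The linear term has conditional mean zero. Lemma \ref{lem:step} then gives
\[
\E_nH_{s_{n+1}}(w_{n+1})\le H_{s_n}(w_n)+\tfrac12\eta_n^2\,\E_n\|\xi_n\|^2_{M_{n+1}} .
\]
Take expectations and sum over $n$. On the left, $H_{s_N}=H\ge G$. On the right, bound $H_{s_0}(w_0)$ by inserting $G(u)\le\frac12\|u-w^*\|_A^2$ into its definition. The last two assertions follow from $\min_u\{\|u-x\|_A^2+\mu\|u\|^2\}=\|x\|^2_{A_{[1/\mu]}}\le\|x\|_{A,\mu}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
All three upper bounds follow from Theorem \ref{thm:upper}, since $\|M_n\|=1/(1/L+s_n)$.

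Claim 1). Apply Lemma \ref{lem:glue} with $B=\rho I$ and $k=p$. Take $\phi_0$ from Lemma \ref{lem:profile} with $(x,s)=(w_0-w^*,s_0)$, and take $\phi_{n,j}$ from that lemma with $(x,s)=(S^{1/2}e_j,s_{n+1})$. The points $x_n$ are distinct, and $y_{n,j}\ne0$ because $\phi_{n,j}(y_{n,j})>0$. Moreover,
\[
\phi_0(x_N)=\tfrac12\|w_0-w^*\|^2_{M_0},\qquad \sum_j\phi_{n,j}(y_{n,j})=\tfrac12\tr(SM_{n+1}).
\]

Claim 2). Use the same construction with $S=r^2I$, $k=1$ and $e_1=v_1$.

Claim 3). For $\delta=0$ this is claim 2), so let $\delta>0$. Let $W$ be the restricted supremum and $V$ the second term of $U$. The profiles $\phi_{n,1}$ of claim 2) are $\delta A$-profiles. Keep them, and take for $\phi_0$ the profile built with $\rho=0$ and $s=2T_0$. Lemma \ref{lem:glue} gives $W\ge\frac12\|w_0-w^*\|^2_{A_{[2T_0]}}+V$. After a translation, Proposition \ref{prop:sharp}, claim 2), gives $W\ge\frac1{50}\|w_0-w^*\|^2_{A,\rho}$. By \eqref{eq:subadd}, $U\le W+25W$.
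\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Here $C$ denotes universal constants. Put $\rho=\delta L$ and
\[
h_n=\E[H(w_n)1_{\tau>n}],\qquad \sigma_n^2=\E[\|\xi_n\|^21_{\tau>n}]\le r^2(1+c_rh_n).
\]
These quantities are finite by induction. It suffices to bound $h_N$. Write $g=\nabla H(w_n)$ and $q=g+\xi_n$. Since $\calD$ is convex, on $\{\tau>n+1\}$ we have
\begin{equation}\label{eq:descent}
H(w_{n+1})\le H(w_n)-\eta\langle g,q\rangle+\tfrac12\bar L\eta^2\|q\|^2 .
\end{equation}

\textbf{Step 1:} a one-step bound for the stopped process. Let $z$ and $b\ge0$ be $\mathcal F_n$-measurable. Suppose that, for constants $\theta\in\{\frac34,1\}$ and $m\le\lambda$,
\begin{equation}\label{eq:drift}
\langle g,w_n-z\rangle\ge\theta H(w_n)+\tfrac m2\|w_n-z\|^2-b\qquad\text{on }\{\tau>n\}.
\end{equation}
Expand $\|w_{n+1}-z\|^2$ and add $2\eta\theta$ times \eqref{eq:descent}. Since $\bar L\eta\le\frac13$, the second-order terms total at most
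\[
\eta^2\big(2\theta\langle\xi_n,q\rangle-(\tfrac53\theta-1)\|q\|^2\big)\le\tfrac94\eta^2\|\xi_n\|^2 .
\]
Thus, on $\{\tau>n+1\}$,
\[
\|w_{n+1}-z\|^2+2\eta\theta H(w_{n+1})\le(1-m\eta)\|w_n-z\|^2-2\eta\langle\xi_n,w_n-z\rangle+\tfrac94\eta^2\|\xi_n\|^2+2\eta b .
\]
The right side is nonnegative for every value of $\xi_n$, because $\frac94(1-m\eta)\ge1$. We may therefore integrate it over the larger event $\{\tau>n\}$, on which the linear term has mean zero. With $D_k=\E[\|w_k-z\|^21_{\tau>k}]$, we obtain
\begin{equation}\label{eq:killed}
D_{n+1}+2\eta\theta h_{n+1}\le(1-m\eta)D_n+2\eta\,\E[b1_{\tau>n}]+\tfrac94\eta^2\sigma_n^2 .
\end{equation}

\textbf{Step 2:} a bound on an average of the $h_n$. Let $u$ be the projection of $w^*$ on the eigenvectors with $\lambda_i>\mu$, and put
\[
W=\|w^*\|^2_{A,\mu}=\|u-w^*\|_A^2+\mu\|u\|^2 .
\]
For $w\in\calD$, let $x=w-w^*$ and $K=\delta A+\int_0^1\nabla^2F(w^*+tx)\,dt$. Then $0\preceq K\preceq\frac32A$ and $\nabla F(w)=(K-\delta A)x$. Taylor's formula with integral remainder gives $G(w)+\frac\delta2\|x\|_A^2\le\|x\|_K^2$. By Young's inequality,
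\begin{align*}
\langle\nabla F(w),w-u\rangle&\ge\tfrac34\|x\|_K^2-\|u-w^*\|_K^2-\tfrac38\delta\|x\|_A^2-\tfrac23\delta\|w-u\|_A^2\\
&\ge\tfrac34G(w)-\tfrac32\|u-w^*\|_A^2-\tfrac23\rho\|w-u\|^2 .
\end{align*}
Add $\lambda\langle w,w-u\rangle=\frac\lambda2(\|w\|^2+\|w-u\|^2-\|u\|^2)$. This shows that \eqref{eq:drift} holds with $z=u$, $\theta=\frac34$, $m=\lambda-\frac43\rho$ and $b=\frac32W$. Put $Y_n=D_n+\frac\eta2h_n$ and $Q=3W+\frac94\eta r^2\Lambda$. Since $\frac94\eta c_rr^2\le\frac13\le\frac12(1-m\eta)$, inequality \eqref{eq:killed} gives
\begin{equation}\label{eq:Y}
Y_{n+1}+\eta h_{n+1}\le(1-m\eta)Y_n+\eta Q .
\end{equation}
Also $h_0\le\bar L\|w_0-u\|^2+W$ and $\mu\eta\le1$, so $\mu Y_0\le3\mu\|w_0\|^2+3W$.

Let $J=\lfloor1/(\mu\eta)\rfloor$ and $n_0=N-J$. Then $1\le J\le N$ and $\frac12\le\mu\eta J\le1$. If $n_0>0$, then $\mu=\lambda$ and $m\ge\lambda/3$, so \eqref{eq:Y} yields $Y_{n_0}\le\ee^{-\lambda\eta n_0/3}Y_0+3Q/\lambda$. Whether or not $n_0>0$, the bound $\lambda\eta J\le1$ now gives
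\[
\mu Y_{n_0}\le CX,\qquad X:=Q+\mu\,\ee^{-\lambda\eta N/3}\|w_0\|^2 .
\]
Next use $1-m\eta\le1+\mu\eta$ and $(1+\mu\eta)^J\le\ee$. Iterating \eqref{eq:Y} from $n_0$ to $N$, we find
\begin{equation}\label{eq:avg}
\sum_{n=n_0+1}^Nh_n\le\ee\,(Y_{n_0}/\eta+JQ)\le CJX .
\end{equation}

\textbf{Step 3:} comparison of nearby iterates. Fix $n_0<i\le n\le N$, and put
\[
\bar\sigma^2=r^2\big(1+c_r\max_{i\le k\le n}h_k\big).
\]
On $\{\tau>k\}$, let $\pi=\Prob(\tau=k+1\mid\mathcal F_k)$, $\sigma^2=\E_k\|\xi_k\|^2$ and $g=\nabla H(w_k)$. As $\xi_k$ is centered, the Cauchy--Schwarz inequality gives $\|\E_k[\xi_k1_{\tau>k+1}]\|\le\sigma\sqrt{\pi(1-\pi)}$. Expanding \eqref{eq:descent}, we get
\begin{align*}
\E_k[H(w_{k+1})1_{\tau>k+1}]&\le(1-\pi)\big(H(w_k)-\tfrac\eta2\|g\|^2\big)+\eta\|g\|\sigma\sqrt{\pi(1-\pi)}+\tfrac12\bar L\eta^2\sigma^2\\
&\le(1-\pi)H(w_k)+\tfrac\eta2\pi\sigma^2+\tfrac12\bar L\eta^2\sigma^2\\
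&\le H(w_k)+\tfrac\eta2\pi r^2+\tfrac12\bar L\eta^2\sigma^2 .
\end{align*}
The last line uses $\sigma^2\le r^2(1+c_rH(w_k))$ and $\eta c_rr^2\le2$. The probabilities $\Prob(\tau=k+1)$ sum to at most $1$. Therefore
\begin{equation}\label{eq:near}
h_n\le h_j+\eta\bar\sigma^2\qquad\text{for }j^*\le j\le n,\qquad j^*:=\max\{i,\,n-\lfloor1/(\bar L\eta)\rfloor\}.
\end{equation}

\textbf{Step 4:} comparison of distant iterates. Let $a_j$ be the average of $h_j,\ldots,h_n$ with weights proportional to $\omega_k=(1+\rho\eta)^{-k}$. Since $\rho\eta J\le\frac12$, the weights $\omega_i,\ldots,\omega_n$ differ by a factor of at most $2$.

Let $i\le j\le k<n$. As $\nabla^2H\succeq-\rho I$ on $\calD$, condition \eqref{eq:drift} holds at time $k$ with $z=w_j$, $\theta=1$, $m=-\rho$ and $b=H(w_j)1_{\tau>j}$. For this choice $D_j=0$ and $\E[b1_{\tau>k}]\le h_j$. Multiply \eqref{eq:killed} at time $k$ by $\omega_{k+1}$ and sum over $j\le k<n$. The terms $D_k$ telescope, leaving $a_{j+1}\le h_j+\frac98\eta\bar\sigma^2$. Hence
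\[
a_{j+1}-a_j=\frac{\omega_j}{\omega_j+\cdots+\omega_n}(a_{j+1}-h_j)\le\frac{9\eta\bar\sigma^2}{4(n-j+1)}.
\]
If $j^*>i$, then $\sum_{j=i}^{j^*-1}(n-j+1)^{-1}\le\log(\bar L\eta J)\le\Lambda$. Averaging \eqref{eq:near} gives $h_n\le a_{j^*}+\eta\bar\sigma^2$. Altogether,
\begin{equation}\label{eq:far}
h_n\le a_i+4\eta\bar\sigma^2\Lambda\le\frac2{n-i+1}\sum_{k=i}^nh_k+4\eta\bar\sigma^2\Lambda .
\end{equation}

\textbf{Step 5:} we close the estimate. Let $Z=\max_{1\le k\le J}k\,h_{n_0+k}$. For $1\le k\le J$, take $n=n_0+k$ and $i=n_0+\lceil k/2\rceil$. Then $n-i+1\ge k/2$ and $\bar\sigma^2\le r^2(1+2c_rZ/k)$. Multiply \eqref{eq:far} by $k$, apply \eqref{eq:avg}, and maximize over $k$:
\[
Z\le CJX+4J\eta r^2\Lambda+8\eta c_rr^2\Lambda\,Z\le CJX+\tfrac12Z .
\]
So $h_N\le Z/J\le CX$, which proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Claim 1). Apply Lemma \ref{lem:glue} with $B=0$, $S=r^2I$, $k=1$, $e_1=v_1$ and $\phi_0=\frac12\|\cdot\|^2_{A,\lambda}$. With $b_i=\lambda_i\wedge\lambda$, the noiseless iterates satisfy
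\[
\langle v_i,w_n\rangle=\frac{b_i}{b_i+\lambda}\big(1-(1-\eta(b_i+\lambda))^n\big)\langle v_i,w^*\rangle .
\]
They are distinct, and the factor in front of $\langle v_i,w^*\rangle$ lies in $[0,\frac12]$. So $\phi_0(x_N)\ge\frac18\|w^*\|^2_{A,\lambda}$.

Now fix $n$, and let $l=N-1-n$ be the number of later steps. Put
\[
\beta_j=(1-\lambda\eta)^j,\qquad \gamma=\frac{\beta_l}{1/L+2(1-\beta_l)/\lambda}\le L .
\]
Take $\phi_{n,1}$ from Lemma \ref{lem:profile} with $\rho=0$, $x=rv_1$ and $s=1/\gamma-1/L$. At the point $t\,rv_1$ with $\gamma/L\le t\le1$, it has gradient $\gamma rv_1$ and value $r^2(\gamma t-\gamma^2/(2L))$. Penalized gradient descent from $rv_1$ visits the points $t_j\,rv_1$, where $t_j=\beta_j-\gamma(1-\beta_j)/\lambda$. Indeed, $t_j$ decreases from $1$ to $t_l=\gamma(1/L+(1-\beta_l)/\lambda)\ge\gamma/L$. Hence
\[
\phi_{n,1}(y_{n,1})=\frac{r^2\beta_l^2}{2(1/L+2(1-\beta_l)/\lambda)}\ge\frac{r^2\beta_l^2}{2(1/L+2l\eta)} .
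\]
All integers $0\le l<1/(\lambda\eta)$ occur, and for these $\beta_l^2\ge(2/3)^6\ge1/12$. The noise terms in Lemma \ref{lem:glue} therefore add up to at least
\[
\frac{\eta r^2}{24}\int_0^{1/\lambda}\frac{dt}{1/L+2t}=\frac{\eta r^2}{48}\log(1+2L/\lambda).
\]

Claim 2). Put $\rho=\delta L$. Let $g$ be a vector with $gg^T\preceq A/4$, and define
\[
P=gg^T+\delta A,\qquad m=\min_{t\in\reals}\|tg-w^*\|_P .
\]
We will choose $g$ so that $m^2\ge\frac1{11}\|w^*\|^2_{A,\rho}>0$. The tent $\min\{t,m-t\}$ on $[0,m]$ has integral $m^2/4$. Smoothing it from below and integrating gives a smooth nondecreasing function $\psi$ that vanishes near $0$, is constant on $[m,\infty)$, and satisfies $|\psi''|\le1$ and $\psi(m)\ge0.22\,m^2$. With $x=w-w^*$, set
\[
F(w)=\tfrac12\langle g,x\rangle^2+\psi(\|x\|_P).
\]
As $|\psi''|\le1$ and $0\le\psi'(t)\le t$, the Hessian of the second term lies between $-P$ and $P$. Thus $-\delta A\preceq\nabla^2F\preceq2gg^T+\delta A\preceq A$, and $F\in\calC(A,\delta A)$. For $w\in\reals g$ we have $\|x\|_P\ge m$, so $\nabla F(w)\in\reals g$. The iterates therefore remain in $\reals g$, where $G\ge0.22\,m^2\ge\frac1{50}\|w^*\|^2_{A,\rho}$.

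It remains to choose $g$. Write $w^*=av_1+w'$ with $w'\perp v_1$, fixing the sign of $v_1$ so that $a\le0$. Let $b=\|w'\|_{A,\rho}$, so that $\|w^*\|^2_{A,\rho}=\rho a^2+b^2$. If $b^2\le10\rho a^2$, take $g=0$. Then $m^2\ge\rho a^2\ge\frac1{11}(\rho a^2+b^2)$. Otherwise take
\[
g=g_1v_1+g',\qquad g_1=\sqrt{\rho/6},\qquad g'=\frac{(A\wedge\rho)w'}{\sqrt6\,b}.
\]
Then $g^TA^{-1}g\le(\delta+1)/6\le1/4$, so $gg^T\preceq A/4$. Also $\|g\|^2\le\rho/3$. For $x=tg-w^*$ and every $t$,
\[
\|g\|^2\langle v_1,x\rangle-g_1\langle g,x\rangle=\frac{\sqrt\rho\,b}{6}-a\|g'\|^2\ge\frac{\sqrt\rho\,b}{6}.
\]
By the Cauchy--Schwarz inequality and $\delta A\succeq\rho v_1v_1^T$,
\[
\frac{\rho b^2}{36}\le\Big(\frac{\|g\|^4}\rho+g_1^2\Big)\big(\rho\langle v_1,x\rangle^2+\langle g,x\rangle^2\big)\le\frac{5\rho}{18}\|x\|_P^2 .
\]
So $m^2\ge b^2/10\ge\frac1{11}(\rho a^2+b^2)$.
\end{proof}

\section{Proofs of the Results in Sections \ref{sec:low} and \ref{sec:models}}

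\begin{proof}[Proof of Proposition \ref{prop:low}]
Claim 1). Put $\rho=\delta L\le\mu$. The schedule has $T_0=1/\mu$ and $\eta_n\le2/(\mu N)\le1/L$. Let $Z=\max_{n\le N}(1+c_r\E G(w_n))$. This number is finite, and $\E\|\xi_n\|^2\le r^2Z$. Apply Theorem \ref{thm:upper} at each horizon $n\le N$, together with \eqref{eq:subadd} and \eqref{eq:integral}:
\[
\E G(w_n)\le\frac12\tr A+\frac{r^2Z}{\mu N}\Big(\frac\rho\mu+\frac32\log\Big(1+\frac{2L}\mu\Big)\Big)\le\frac12\tr A+\frac{4r^2\Lambda}{\mu N}Z .
\]
Since $N\ge8c_rr^2\Lambda/\mu$, it follows that $Z\le2+c_r\tr A$.

Now use the horizon $N$. Write $k=N-n$ and $\eta_n=\gamma k$, where $\gamma=2/(\mu N(N+1))$. Then $1/L+2T_{n+1}\ge\gamma k+\gamma k(k-1)=\gamma k^2$. By Theorem \ref{thm:upper} and \eqref{eq:subadd},
\[
\E G(w_N)\le\frac12\|w^*\|^2_{A,3\mu/2}+\frac{r^2Z}2\sum_{k=1}^N(\gamma+\rho\gamma^2k^2)\le\frac34\epsilon+\frac{5r^2Z}{3\mu N}\le3\epsilon .
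\]

Claim 2). Take $f(w,\zeta)=\frac12\|w-\zeta\|^2_{A,\mu}$ with $\zeta\sim\mathcal N(w^*,NI)$. Then $G(w)=\frac12\|w-w^*\|^2_{A,\mu}$, and the variance is $N\sum_i(\lambda_i\wedge\mu)^2\le N\mu\epsilon\le r^2$. The sample mean is sufficient and has law $\mathcal N(w^*,I)$. Let the coordinates $\langle v_i,w^*\rangle$ be independent uniform signs. Any estimator misses a given sign with probability at least $\Prob(\mathcal N(0,1)>1)>0.158$, and its squared error in that coordinate is then at least $1$. The Bayes risk is thus at least $0.079\,\epsilon\ge\epsilon/13$.

Claim 3). Apply Proposition \ref{prop:sharp}, claim 2), with $w^*=\sum_iv_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:logit}]
The first derivative of $t\mapsto\log(1+\ee^{-t})$ lies in $[-1,0]$, and the second lies in $[0,1]$. So $F\in\calC(A,0)$ and the covariance is at most $A$. Theorem \ref{thm:upper} bounds the bias by $\frac12\|w^*\|^2_{A,1/(2\eta N)}$ and the variance by
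\[
\frac\eta2\sum_{i:\lambda_i>0}\lambda_i\sum_{n=0}^{N-1}\frac{\eta}{1/\lambda_i+2T_{n+1}} .
\]
Applying \eqref{eq:integral} with $a=\lambda_i$ proves the first claim.

For the second claim put $T=\eta N$. By monotonicity and a change of variables,
\[
\sum_ii^{-\alpha}\log(1+2Ti^{-\alpha})\le\int_0^\infty t^{-\alpha}\log(1+2Tt^{-\alpha})\,dt=C_\alpha T^{1/\alpha-1}.
\]
The integral is finite because $1/2<\alpha<1$. So $\E G(w_N)\le1/(4T)+C_\alpha T^{1/\alpha}/N$, and $T=N^{\alpha/(1+\alpha)}$ gives the stated rate.
\end{proof}

\end{document}
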